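# Closure of Partial Galois Equivalences on Preorders via Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kappelmann's Transport framework moves programs between types along partial Galois equivalences. Its main theorem says that, under four monotonicity conditions, such equivalences on preorders and on partial equivalence relations are closed under the monotone dependent function relator. The existing proof treats the axioms of an equivalence separately and realigns the dependent parameters for each of them.

We give a short, self-contained proof with the same hypotheses and conclusion. We describe an equivalence by one relation between its two sides, called a matching. The monotonicity conditions then yield a single inclusion between matchings, and no monotonicity or Galois calculation is needed on the function spaces. The same method proves closure under composition when the two middle relations commute.

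**Keywords:** Galois connections · Equivalences · Logical relations

## 1 Introduction

To move a higher-order program from one representation to another, one must turn equivalences between arguments and between results into an equivalence between functions. This becomes delicate when the equivalence between results depends on the argument. Much of the difficulty, however, comes from how equivalences are presented.

*A Simple Example.* Consider lists and finite sets, the running example of [6]. Order finite sets by inclusion, and lists by inclusion of their sets of entries. Let $l$ send a list to its set of entries, and let $r$ enumerate a set. To show that $l,r$ form a Galois equivalence, we could check two monotonicity statements and two biconditionals. Alternatively, write $xs\sim s$ when $s$ is the set of entries of $xs$. Every term is related to its transport, and related terms compare in the same way. All four axioms are instances of these two facts.

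*State of the Art.* Kappelmann [6] introduced partial Galois equivalences and proved their closure under the monotone dependent function relator [6, Theorem 1]. The article sketches one half of the Galois property, for a variant about Galois connections. The only complete proof we know is the Isabelle/HOL development [7]. It treats monotonicity and the halves of the Galois property separately, and has further lemmas that reverse the dependent hypotheses for the opposite connection. This records fine-grained assumptions for each axiom, but the parameters of the dependent transport functions must be adjusted repeatedly.

*Contributions and Outline.* Section 2 explains how to make that adjustment only once. Section 3 gives the definitions and two elementary lemmas. Section 4.1 proves the main theorem, for both preorders and partial equivalence relations (PERs), under its original monotonicity conditions. Section 4.2 proves the composition theorem [6, Theorem 5] under its original commutation condition. For completeness, Appendix A proves the function-relator variant for Galois connections. No result of [6,7] is used in any proof.

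## 2 The Essence of the Proof

Call two functions related if they take related arguments to related results. Functions are ordered by comparing their results at comparable arguments. So if related arguments compare alike and related results compare alike, we expect related functions to compare alike.

There is one obstacle. A comparison involves two arguments, and the two results belong to different equivalences. We need to move both into a common equivalence without losing their relatedness. This requires raising one parameter and lowering another, whereas the hypotheses provide inequalities in one direction only.

The solution is that relatedness has two equivalent descriptions. In the first, each term lies *below* the transport of the other, which remains true when the transports increase. In the second, each term lies *above* the transport of the other, which remains true when the transports decrease. We use the first description to raise a parameter and the second to lower one.

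## 3 Partial Galois Equivalences and Matchings

### 3.1 (Order) Basics

The *field* $|L|$ of a relation $L$ is the union of its domain and codomain. Throughout, a *preorder* is a transitive relation that is reflexive on its field, which need not be the whole type. A *PER* is a symmetric, transitive relation, and hence a preorder.

We write $x\le_L x'$ for $L\,x\,x'$, and $x\cong_L x'$ for $x\le_L x'\le_L x$. We drop subscripts that are clear from the context. Relations compose from left to right: $(S\circ T)\,x\,z$ means that $S\,x\,y$ and $T\,y\,z$ for some $y$.

### 3.2 Partial Galois Connections and Equivalences

We recall the definitions of [6]. Fix relations $L$ on $\alpha$ and $R$ on $\beta$, and functions $l:\alpha\to\beta$ and $r:\beta\to\alpha$. The pair $(l,r)$ is a *(partial) Galois connection* from $L$ to $R$ if both functions are monotone and

$$x\le_L r\,y\iff l\,x\le_R y\qquad\text{for all }x\in\operatorname{dom}L,\ y\in\operatorname{codom}R.$$

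Its *Galois relator* relates $x$ to $y$ when $y\in\operatorname{codom}R$ and $x\le_L r\,y$. Equivalently, $x\in\operatorname{dom}L$ and $l\,x\le_R y$.

The pair is a *Galois equivalence* if, in addition, $(r,l)$ is a Galois connection from $R$ to $L$. We then write $(L\equiv_{\mathsf{pre}}R)\,l\,r$ if both relations are preorders, and $(L\equiv_{\mathsf{PER}}R)\,l\,r$ if both are PERs. For preorders, a Galois equivalence is thus a pair of monotone functions such that, for all $x\in|L|$ and $y\in|R|$,

$$x\le r\,y\iff l\,x\le y\qquad\text{and}\qquad r\,y\le x\iff y\le l\,x.\tag{G}$$

### 3.3 Matchings

**Definition 1.** A *matching* for $(L,R,l,r)$ is a relation $\sim$ between $\alpha$ and $\beta$ such that

- **(M1)** $x\sim l\,x$ for all $x\in|L|$, and $r\,y\sim y$ for all $y\in|R|$;
- **(M2)** if $x\sim y$ and $x'\sim y'$, then $x\le x'\iff y\le y'$.

**Lemma 1.** *If $L,R$ are preorders and $(L,R,l,r)$ has a matching, then $(L\equiv_{\mathsf{pre}}R)\,l\,r$.*

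*Proof.* Apply (M2) to the pairs supplied by (M1). The pairs $x\sim l\,x$ and $x'\sim l\,x'$ show that $l$ is monotone. The pairs $r\,y\sim y$ and $r\,y'\sim y'$ show that $r$ is monotone. The pairs $x\sim l\,x$ and $r\,y\sim y$, taken in both orders, give (G). ∎

**Lemma 2.** *Assume $(L\equiv_{\mathsf{pre}}R)\,l\,r$. Then the conditions*

$$(\uparrow)\quad x\le r\,y\ \text{ and }\ y\le l\,x,\qquad\qquad(\downarrow)\quad l\,x\le y\ \text{ and }\ r\,y\le x$$

*are equivalent and define a matching ${\sim}\subseteq|L|\times|R|$. Moreover, $x\sim y$ is preserved when $x$ or $y$ is replaced by a $\cong$-related element.*

*Proof.* Either condition puts $x$ and $y$ in the fields, so they are equivalent by (G). The remaining claims are symmetric in the two sides, so we check one half of each.

For (M1), let $x\in|L|$. Then $l\,x\le l\,x$, and hence $x\le r\,(l\,x)$ by (G). For (M2), $x\le x'$ gives $y\le l\,x\le l\,x'\le y'$. Finally, $x'\cong x\sim y$ gives $x'\le x\le r\,y$ and $y\le l\,x\le l\,x'$. ∎

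We call this relation the *canonical matching*. Since both conditions hold, $x\sim y$ implies $x\cong r\,y$ and $l\,x\cong y$.

## 4 Closure Properties

### 4.1 Dependent Function Relator

*The Setup.* Fix relations $L_1$ on $\alpha_1$ and $R_1$ on $\alpha_2$, and functions $l_1:\alpha_1\to\alpha_2$ and $r_1:\alpha_2\to\alpha_1$. We call these the *base* and write $a\lessapprox b$ for their Galois relator. For $a,a':\alpha_1$ and $b,b':\alpha_2$, fix

- relations $L_2(a,a')$ on $\beta_1$ and $R_2(b,b')$ on $\beta_2$, and
- functions $\lambda_{a,b}:\beta_1\to\beta_2$ and $\rho_{a,b}:\beta_2\to\beta_1$, written $l_2\,b\,a$ and $r_2\,a\,b$ in [6].

For $a\lessapprox b$, the *fibre at $(a,b)$* consists of the relations $L_2(a,r_1b)$ and $R_2(l_1a,b)$ and the functions $\lambda_{a,b}$ and $\rho_{a,b}$.

For $f,f':\alpha_1\to\beta_1$ and $g,g':\alpha_2\to\beta_2$, the dependent function relators are

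$$\begin{aligned}
f\sqsubseteq f'&\;:\Longleftrightarrow\; f\,a\le_{L_2(a,a')}f'a'\ \text{ for all }a\le a',\\
g\sqsubseteq g'&\;:\Longleftrightarrow\; g\,b\le_{R_2(b,b')}g'b'\ \text{ for all }b\le b'.
\end{aligned}$$

The target relations are their restrictions to monotone functions. That is, $f\le_L f'$ means that $f\sqsubseteq f$, $f\sqsubseteq f'$ and $f'\sqsubseteq f'$, and likewise for $R$. The target transport functions are

$$l\,f\,b:=\lambda_{r_1b,\,b}\big(f\,(r_1b)\big),\qquad r\,g\,a:=\rho_{a,\,l_1a}\big(g\,(l_1a)\big).$$

*Closure Theorem.* The monotonicity conditions of [6] read as follows.

- **(i)** If $a_1\le a_2\le a_3\le a_4$, then $L_2(a_2,a_3)\subseteq L_2(a_1,a_4)$.
- **(ii)** If $b_1\le b_2\le b_3\le b_4$, then $R_2(b_2,b_3)\subseteq R_2(b_1,b_4)$.
- **(iii)** If $a_1\le a_2\lessapprox b_1\le b_2$ and $u\in|L_2(a_1,r_1b_2)|$, then $\lambda_{a_1,b_1}u\le\lambda_{a_2,b_2}u$ in $R_2(l_1a_1,b_2)$.
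- **(iv)** If $a_1\le a_2\lessapprox b_1\le b_2$ and $v\in|R_2(l_1a_1,b_2)|$, then $\rho_{a_1,b_1}v\le\rho_{a_2,b_2}v$ in $L_2(a_1,r_1b_2)$.

**Theorem 1** ([6, Theorem 1]). *Let $\star\in\{\equiv_{\mathsf{pre}},\equiv_{\mathsf{PER}}\}$. Suppose that*

1. *$(L_1\star R_1)\,l_1\,r_1$,*
2. *$\big(L_2(a,r_1b)\star R_2(l_1a,b)\big)\,\lambda_{a,b}\,\rho_{a,b}$ whenever $a\lessapprox b$, and*
3. *Conditions (i)–(iv) hold.*

*Then $(L\star R)\,l\,r$.*

Assume these hypotheses. Let $\sim$ be the canonical matching of the base, and $\sim_{a,b}$ that of the fibre at $(a,b)$. The next lemma contains our only use of (iii) and (iv).

**Lemma 3 (Widening).** *If $a'\le a\lessapprox b\le b'$, then $a'\lessapprox b'$ and ${\sim_{a,b}}\subseteq{\sim_{a',b'}}$.*

*Proof.* We have $a'\le a\le r_1b\le r_1b'$ and $l_1a'\le l_1a\le b\le b'$. Thus $a'\lessapprox b'$. By (i) and (ii), comparisons and field memberships in the fibre at $(a,b)$ persist in the fibre at $(a',b')$.

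It suffices to change one index at a time. Let $u\sim_{a,b}v$. To raise $b$, use $(\uparrow)$ and apply (iii) and (iv) to $a\le a\lessapprox b\le b'$. In the fibre at $(a,b')$, this gives

$$u\le\rho_{a,b}\,v\le\rho_{a,b'}\,v,\qquad v\le\lambda_{a,b}\,u\le\lambda_{a,b'}\,u.$$

To lower $a$, use $(\downarrow)$ and apply (iii) and (iv) to $a'\le a\lessapprox b\le b$. In the fibre at $(a',b)$, this gives

$$\lambda_{a',b}\,u\le\lambda_{a,b}\,u\le v,\qquad\rho_{a',b}\,v\le\rho_{a,b}\,v\le u.$$

Hence $u\sim_{a,b'}v$ and $u\sim_{a',b}v$, respectively. ∎

*Proof of Theorem 1.* By (i) and (ii), the relations $L_2(a,a')$ for $a\le a'$ and $R_2(b,b')$ for $b\le b'$ are unchanged when an index is replaced by a $\cong$-related one.

A *square* consists of pairs $a\sim b$ and $a'\sim b'$ with $a\le a'$ and $b\le b'$. Every comparison $a\le a'$ extends to a square by applying $l_1$, and every $b\le b'$ does so by applying $r_1$. In a square, $a\lessapprox b'$, $r_1b'\cong a'$ and $l_1a\cong b$. Therefore

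$$\text{the relations of the fibre at }(a,b')\text{ are }L_2(a,a')\text{ and }R_2(b,b').\tag{$*$}$$

**Order axioms.** By $(*)$, each $L_2(a,a')$ with $a\le a'$ is a preorder, and a PER in the PER case. The relation $L$ is reflexive on its field by definition. If $f\sqsubseteq f'\sqsubseteq f''$ and $a\le a'$, then $f\,a\le f'a\le f''a'$ in $L_2(a,a')$, since this relation contains $L_2(a,a)$. So $L$ is transitive. In the PER case, $a\le a'$ implies $a\cong a'$. Then $f\sqsubseteq f'$ gives $f\,a'\le f'a$ in the symmetric relation $L_2(a',a)=L_2(a,a')$. So $L$ is symmetric. The same arguments apply to $R$.

By Lemma 1, it remains to show that the following relation is a matching:

$$f\approx g\;:\Longleftrightarrow\; f\,a\sim_{a,b}g\,b\ \text{ for all }a\sim b.$$

**(M1).** Let $f\in|L|$, $g\in|R|$ and $a\sim b$. Put $c:=r_1b\cong a$ and $d:=l_1a\cong b$. By the definitions of $l$ and $r$, (M1) for the fibres at $(c,b)$ and $(a,d)$ says that

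$$f\,c\sim_{c,b}l\,f\,b\qquad\text{and}\qquad r\,g\,a\sim_{a,d}g\,d.$$

By widening, both statements hold for $\sim_{a,b}$. Since $f$ is monotone, $f\,c\cong f\,a$ in $L_2(a,c)=L_2(c,a)$. Since $g$ is monotone, $g\,d\cong g\,b$ in $R_2(d,b)=R_2(b,d)$. These are the relations of the fibre at $(a,b)$, so Lemma 2 lets us replace $f\,c$ by $f\,a$ and $g\,d$ by $g\,b$. The arguments for $f$ and $g$ are independent, and they show that $f\approx l\,f$ and $r\,g\approx g$.

**(M2).** Let $f\approx g$ and $f'\approx g'$. For every square, widening gives

$$f\,a\sim_{a,b'}g\,b\qquad\text{and}\qquad f'a'\sim_{a,b'}g'b'.$$

By $(*)$ and (M2) for this fibre,

$$f\,a\le_{L_2(a,a')}f'a'\iff g\,b\le_{R_2(b,b')}g'b'.$$

Every comparison on either side of the base occurs in a square, so $f\sqsubseteq f'\iff g\sqsubseteq g'$. Taking the same pair twice also gives $f\sqsubseteq f\iff g\sqsubseteq g$ and $f'\sqsubseteq f'\iff g'\sqsubseteq g'$. Hence $f\le_L f'\iff g\le_R g'$. ∎

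### 4.2 Compositions

*The Setup.* Now fix relations $L_1$ on $\alpha$, $R_1$ and $L_2$ on $\beta$, and $R_2$ on $\gamma$. Fix functions $l_1:\alpha\to\beta$, $r_1:\beta\to\alpha$, $l_2:\beta\to\gamma$ and $r_2:\gamma\to\beta$. Let $G_i$ be the Galois relator of $(l_i,r_i)$ from $L_i$ to $R_i$, and $H_i$ that of $(r_i,l_i)$ from $R_i$ to $L_i$. The composite defined in [6] is

$$L:=G_1\circ L_2\circ H_1,\qquad R:=H_2\circ R_1\circ G_2,\qquad l\,x:=l_2(l_1x),\qquad r\,z:=r_1(r_2z).$$

*Closure Theorem.* Here we match two terms when their images in $\beta$ are equivalent.

**Theorem 2** ([6, Theorem 5]). *Let $\star\in\{\equiv_{\mathsf{pre}},\equiv_{\mathsf{PER}}\}$. Suppose that*

1. *$(L_i\star R_i)\,l_i\,r_i$ for $i=1,2$, and*
2. *$R_1\circ L_2=L_2\circ R_1$.*

*Then $(L\star R)\,l\,r$.*

*Proof.* Put $M:=R_1\circ L_2$. Preorders are idempotent under composition, and these two commute. So $M$ absorbs both $R_1$ and $L_2$ on either side, and in particular $M$ is transitive. Its two factorisations show that $|M|\subseteq|R_1|\cap|L_2|$, so $M$ is a preorder. In the PER case, $M^{-1}=L_2\circ R_1=M$.

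Unfolding the Galois relators and using $R_1\circ L_2\circ R_1=M=L_2\circ R_1\circ L_2$ yields

$$\begin{aligned}
x\le_L x'&\iff x,x'\in|L_1|\ \text{ and }\ l_1x\le_M l_1x',\\
z\le_R z'&\iff z,z'\in|R_2|\ \text{ and }\ r_2z\le_M r_2z'.
\end{aligned}$$

Thus $L$ and $R$ are preorders, and PERs in the PER case. Define $x\approx z$ to mean that $x\in|L_1|$, $z\in|R_2|$ and $l_1x\cong_M r_2z$. Transitivity of $M$ gives (M2).

For (M1), let $x\in|L|$ and $y:=l_1x$. Then $y\le_M y$, so $y\in|L_2|$. By Lemma 2, $l_2y\in|R_2|$ and $y\cong_{L_2}r_2(l_2y)$. Composing with $y\le_M y$ and absorbing $L_2$ gives $y\cong_M r_2(l_2y)$. Hence $x\approx l\,x$. Symmetrically, $r\,z\approx z$ for $z\in|R|$. Lemma 1 completes the proof. ∎

## 5 Related Work

*Transport in Proof Assistants.* The closure theorems, their hypotheses and the constructions of $L,R,l,r$ are due to Kappelmann [6,7]. The canonical matching is the intersection of his Galois relator with the converse of the opposite one. His "similarity" theorem [6, Theorem 2] describes the Galois relator on functions by a formula close to our definition of $\approx$. There, the description supplements the closure theorem. Here, a description of this kind is the means of proving it.

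Relating functions through related arguments and results is the method of logical relations; see Reynolds [9]. In the terminology of Huffman and Kunčar [5], (M2) is a transfer rule for the order. Our use of squares is the familiar transfer of a universal quantifier along a relation that is total on both sides. Chen and Raggi [3] give a recent account of such rules for Lean.

Tabareau et al. [10] pair type equivalences with heterogeneous relations and lift both through dependent products. Cohen et al. [4] refine this approach with a symmetric presentation of equivalences. These works concern dependent type theory rather than partial preorders subject to (i)–(iv).

*Equivalences and Connections as Relations.* We claim no novelty for presenting an equivalence by a relation. Total, surjective relations that preserve and reflect structure are the relativeness correspondences of equality-free model theory [2]. Makkai's anafunctors [8] support a similar view of categorical equivalences. Backhouse and Backhouse [1] use logical relations to construct higher-order Galois connections in the total, non-dependent setting. Our contribution is Lemma 3, which makes the relational method work under Kappelmann's hypotheses, and the resulting proofs.

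## 6 Conclusion and Future Work

We proved both closure theorems by exhibiting a matching. For dependent functions, the adjustment of the transport functions' parameters reduces to the two displayed lines of Lemma 3. Monotonicity of transported functions, monotonicity of $l$ and $r$, and both Galois properties then follow together.

We did not revisit the separate results of [6] on (co)datatypes and similarity, or its composition variants with weaker order axioms. Our proofs have not been machine-checked. It would be useful to see how much they shorten the Isabelle/HOL development.

## A Closure for Galois Connections

Appendix B.1 of [6] contains a variant of Theorem 1 for Galois connections, in which the base need not be transitive and the fibres need not be reflexive. Matchings describe equivalences, so they do not apply. The direct proof below uses the same kind of parameter adjustment as [6,7], arranged so that both calculations take place in one fibre. Section 4 does not depend on it.

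Keep the setup of Section 4.1, and replace (i) and (ii) by the following conditions.

- **(i′)** If $a_1\le a_2\le a_3\le a_4\le r_1(l_1a_3)$, then $L_2(a_2,a_4)\subseteq L_2(a_1,a_3)$.
- **(ii′)** If $l_1(r_1b_2)\le b_1\le b_2\le b_3\le b_4$, then $R_2(b_1,b_3)\subseteq R_2(b_2,b_4)$.

**Theorem 3** ([6, Theorem 7]). *Suppose that*

1. *the base is a Galois connection, and $L_1,R_1$ are reflexive on their fields,*
2. *the fibre at $(a,b)$ is a Galois connection whenever $a\lessapprox b$,*
3. *$L_2(a,a')$ is transitive for $a\le a'$, and $R_2(b,b')$ is transitive for $b\le b'$, and*
4. *Conditions (i′), (ii′), (iii) and (iv) hold.*

*Then $(l,r)$ is a Galois connection from $L$ to $R$.*

*Proof.* The hypotheses are self-dual. Exchange the two sides, reverse all relations, and reverse the order of each pair of indices. This exchanges (i′) with (ii′), (iii) with (iv), and $l$ with $r$.

Fix $b\le b'$ and put $a:=r_1b$, $a':=r_1b'$ and $e:=l_1a$. The first assumption gives

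$$a\le a',\qquad e\le e,\ b,\ b',\qquad a\lessapprox e,\ b,\ b',\qquad a'\lessapprox b'.$$

Applying (ii′) to $(b,b,b,b')$ and to $(e,b,b',b')$ shows that both $R_2(b,b)$ and $R_2(e,b')$ are contained in $R_2(b,b')$. The first inclusion makes $R$ transitive, as in Theorem 1. The second lets us calculate in the fibre at $(a,b')$, whose relations $L_2(a,a')$ and $R_2(e,b')$ are transitive.

If $f\sqsubseteq f'$, then (iii), monotonicity of $\lambda_{a,b'}$, and (iii) again give

$$l\,f\,b=\lambda_{a,b}(f\,a)\le\lambda_{a,b'}(f\,a)\le\lambda_{a,b'}(f'a')\le\lambda_{a',b'}(f'a')=l\,f'\,b'.$$

So $l$ preserves $\sqsubseteq$ and is therefore monotone from $L$ to $R$. Dually, $r$ is monotone.

If $g\in|R|$, then $g\,e\le g\,b'$. By (iv) and monotonicity of $\rho_{a,b'}$,

$$u:=r\,g\,a=\rho_{a,e}(g\,e)\le\rho_{a,b'}(g\,e)\le\rho_{a,b'}(g\,b').$$

Here $u\in\operatorname{dom}L_2(a,a')$ and $g\,b'\in\operatorname{codom}R_2(e,b')$. So (iii) and the Galois property of the fibre give

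$$l\,(r\,g)\,b=\lambda_{a,b}\,u\le\lambda_{a,b'}\,u\le g\,b'.$$

Thus $l\,(r\,g)\sqsubseteq g$. Both functions lie in $|R|$, so $l\,(r\,g)\le_R g$. Consequently, $f\le_L r\,g$ implies $l\,f\le_R l\,(r\,g)\le_R g$. The converse implication, for $f\in|L|$, follows by duality. ∎
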